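# Three Measurements Force Regularity in Generalized Representer Theorems

Claude

*Autonomous unpublished manuscript*

## Abstract

A regularizer that is orthomonotone with respect to an inclusive subspace valued map $S$ has a representer theorem: minimizers can be sought in $S(A)$, where $A$ is the span of the measurements. Diwale and Jones extended this principle beyond $r$-regular maps, so that $S(A)$ may depend on the measurements jointly and grow at any rate. We show that this freedom gives no new lower semicontinuous regularizer a finite dimensional representer theorem valid for all measurements. If $S(A)$ is finite dimensional whenever $A$ is, the regularizer is a monotone function of finitely many real, complex or quaternionic Gram matrices, with arbitrary dependence on a finite dimensional component. It is therefore orthomonotone for an $r$-regular map. Moreover, if three measurements never require more than $N$ dimensions, then $m\ge3$ measurements never require more than $mN/3$. The analogous statement for two measurements is false. No convexity, smoothness or symmetry is assumed.

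**Keywords:** Representer Theorems, Subspace Valued Maps, Orthomonotone Functionals, Holonomy

## 1 Introduction

Representer theorems make learning in a Hilbert space computable by confining a minimizer to a subspace that is known before the labels are seen. In the classical version this is the span of the measurement vectors (Wahba, 1990; Schölkopf et al., 2001), and the admissible regularizers are the nondecreasing functions of the norm. Argyriou et al. (2009) proved this characterization for differentiable regularizers and Dinuzzo and Schölkopf (2012) for lower semicontinuous ones; see also Yu et al. (2013). Argyriou et al. (2009) also matched the multi-task representer theorem with nondecreasing functions of a Gram matrix.

Argyriou and Dinuzzo (2014) unified these results. They attach a subspace $S(w)$ to each measurement $w$, and show that minimizers can be found in $\sum_iS(w_i)$ precisely when the regularizer is orthomonotone with respect to $S$. Their maps are $r$-regular, so $m$ measurements require at most $rm$ dimensions. Diwale and Jones (2018) dropped this hypothesis and let $S$ act on the whole span of the measurements. Then $S(A)$ may contain products of measurements, as it does when $S(A)$ is an algebra generated by $A$.

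In each of these characterizations the map is given in advance. We ask which regularizers are orthomonotone for *some* map with finite dimensional values, and whether dropping $r$-regularity has enlarged this class. The Banach space and convex representer theorems of Schlegel (2019), Boyer et al. (2019) and Unser (2021) do not address the question. They describe minimizers through duality maps or through atoms that depend on the labels.

We prove three things.

1. The class has not been enlarged, and it consists of monotone functions of Gram matrices.
2. The dimension needed for three measurements gives a linear bound for every larger number.
3. This bound fails if three is replaced by two. With one measurement even the qualitative conclusion fails.

Section 2 studies the contractions that decrease a regularizer and introduces the linear algebra we need. Section 3 proves the main theorem, by producing symmetries of the regularizer from products of projections around small loops. Section 4 gives an application and the two counterexamples. The appendix determines the orbits of the symmetry groups that arise.

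## 2 Preliminaries

Throughout, $\mathcal H$ is a separable real Hilbert space, of finite or infinite dimension, and $P_V$ is the orthogonal projection onto $V$. Functionals take values in $\mathbb R\cup\{+\infty\}$. Operators act on tuples of vectors entrywise.

### 2.1 Subspace Valued Maps and Block Structures

**Definition 1 (Maps and orthomonotonicity)** A *subspace valued map* $S$ assigns a closed subspace $S(A)$ to each closed subspace $A\subseteq\mathcal H$. We write $S(f)=S(\mathbb Rf)$. The map is *inclusive* if $A\subseteq S(A)$. It is *$r$-regular* if it is inclusive and idempotent, $S(f+g)\subseteq S(f)+S(g)$, and $\dim S(f)\le r$. A functional $\Omega$ is *orthomonotone* with respect to $S$ if
$$\Omega(f+g)\ge\Omega(f)\qquad\text{for all }A,\quad f\in S(A),\quad g\in S(A)^\perp .$$

Diwale and Jones (2018) also require super additivity of $S$ and $\Omega(f+g)\ge\Omega(g)$. We assume neither. The displayed inequality is the one that yields a representer theorem.

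**Definition 2 (Block structure)** A *block structure* is an orthogonal decomposition
$$\mathcal H=E\oplus\mathcal H_1^{p_1}\oplus\dots\oplus\mathcal H_s^{p_s},$$
where $\dim E<\infty$ and $\mathcal H_j$ is a Hilbert space over $\mathbb K_j\in\{\mathbb R,\mathbb C,\mathbb H\}$, with scalars acting on the right. Write $f=(f_0,\dots,f_s)$ and regard $f_j$, for $j\geq1$, as a matrix with $p_j$ columns. The *Gram data* of $f$ are
$$\Gamma(f)=(f_0,\ f_1^*f_1,\ \dots,\ f_s^*f_s).$$
The group $\mathcal U=\prod_jU(\mathcal H_j)$ acts on the left and fixes $E$. The algebra $\mathcal A=\bigoplus_jM_{p_j}(\mathbb K_j)$ acts on the right and annihilates $E$. We put
$$d=\dim_{\mathbb R}\mathcal A,\qquad R(A)=E+\overline{\operatorname{span}}\,\mathcal AA .$$

The map $R$ is $(\dim E+d)$-regular. Knowing $\Gamma(f)$ amounts to knowing $P_Ef$ and $\langle\alpha f,f\rangle$ for all $\alpha\in\mathcal A$.

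### 2.2 Contractions that Decrease a Regularizer

Fix a family $\mathcal F$ of lower semicontinuous functionals, and define
$$\Sigma=\{T\text{ linear}:\|T\|\le1,\ \Omega\circ T\le\Omega\text{ for all }\Omega\in\mathcal F\},\qquad \mathcal V=\{V:\dim V<\infty,\ P_V\in\Sigma\}.$$
We assume that every triple of vectors lies in a member of $\mathcal V$. When we use longer tuples, we assume the same of them.

**Lemma 3 (Smallest subspaces)**

1. $\Sigma$ is a semigroup, closed in the weak operator topology.
2. $\mathcal V$ is closed under intersections. Hence each tuple $a$ lies in a smallest member $V(a)$, whose projection we denote by $P(a)$.
3. A positive semidefinite $T\in\Sigma$ with $Ta=a$ fixes $V(a)$ pointwise.
4. If $a^n\to a$, then $P(a^n)v\to v$ for all $v\in V(a)$. In particular, $\dim V(\cdot)$ is lower semicontinuous.

**Proof** (1) Closure under products is clear. Let $T_\iota\in\Sigma$ converge weakly to $T$, fix $f$, and choose $V\in\mathcal V$ containing $Tf$. Then $P_VT_\iota f\to Tf$ in norm, so $\Omega(Tf)\le\liminf\Omega(P_VT_\iota f)\le\Omega(f)$.

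(2) We have $(P_VP_WP_V)^k\to P_{V\cap W}$. By finite dimensionality, every intersection is a finite one.

(3) Put $P=P(a)$. The powers of $PTP$ converge to the projection onto its fixed space. That space belongs to $\mathcal V$ and contains $a$, so it is $V(a)$. Thus $\langle Tv,v\rangle=\|v\|^2$ on $V(a)$, which gives $Tv=v$.

(4) Every weak cluster point of $P(a^n)$ satisfies the hypotheses of (3). Hence $\|P(a^n)v\|^2\to\|v\|^2$. ∎

Call $a$ *stable* if $\dim V(\cdot)$ is constant near $a$. By Lemma 3(4), $P$ is norm continuous at stable tuples. Comparing dimensions also gives, for stable $a$,
$$V(a')=V(a)\quad\text{for all tuples }a'\text{ in }V(a)\text{ sufficiently close to }a.\tag{1}$$

**Lemma 4 (Automatic Lipschitz continuity)** The map $P$ is Lipschitz near each stable tuple $a$.

**Proof** Otherwise there are $a^n,b^n\to a$ such that $P_n=P(a^n)$, $Q_n=P(b^n)$ and $\varepsilon_n=\|P_n-Q_n\|>0$ satisfy $\|a^n-b^n\|/\varepsilon_n\to0$. The ranks are equal and finite, so $\|(I-Q_n)P_n\|=\varepsilon_n\to0$. Therefore
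$$B_n=\varepsilon_n^{-2}(P_n-P_nQ_nP_n)$$
is positive semidefinite with norm one. Since $P_n\to P(a)$, a subsequence converges in norm to an operator $B\ge0$ of norm one supported on $V(a)$. Now
$$\langle B_na^n_i,a^n_i\rangle=\varepsilon_n^{-2}\|(I-Q_n)(a^n_i-b^n_i)\|^2\to0,$$
so $Ba=0$. Also $(P_nQ_nP_n)^{\lfloor\varepsilon_n^{-2}\rfloor}\to e^{-B}P(a)$, so this operator lies in $\Sigma$. Lemma 3(3) gives $B=0$, a contradiction. ∎

An *equivalence* between $V,V'\in\mathcal V$ is a partial isometry $\tau$ from $V$ onto $V'$ with $\tau,\tau^*\in\Sigma$. Since $\tau P_W\tau^*=P_{\tau W}$ for $W\subseteq V$, we have $\tau V(c)=V(\tau c)$ for every tuple $c$ in $V$. The parallel transport of Kato (1950) supplies equivalences.

**Lemma 5 (Transport)** Let $P_t=P_{V_t}$, $0\le t\le1$, be an $L$-Lipschitz path with $V_t\in\mathcal V$. The solution of $\dot\tau_t=\dot P_t\tau_t$, $\tau_0=P_0$, is an equivalence from $V_0$ to $V_t$. It fixes every vector common to all the $V_t$, and
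$$\|\tau_1-P_1P_{(n-1)/n}\cdots P_{1/n}P_0\|\le L^2/n.\tag{2}$$

**Proof** Differentiating $P^2=P$ gives $P\dot P=\dot P(I-P)$ and $P\dot PP=0$. Thus $Y=(I-P)\tau$ solves $\dot Y=-\dot PY$ with $Y_0=0$, so $Y=0$. It follows that $\tau^*\dot\tau=0$, so $\tau_t$ maps $V_0$ isometrically onto $V_t$. Moreover,
$$\|\tau_s^*\tau_t-P_0\|=\Big\|\int_s^t(\tau_s-\tau_u)^*\dot\tau_u\,du\Big\|\le L^2(t-s)^2 .$$
Substituting $P_t=\tau_t\tau_t^*$ in the product gives (2). Hence $\tau_1$ and $\tau_1^*$ belong to $\Sigma$, and likewise for every $t$. Finally, a vector $v$ in every $V_t$ satisfies $\dot P_tv=0$, so $\tau_tv=v$. ∎

### 2.3 Free Systems

The derivative of $P$ will be an object of the following kind.

**Definition 6 (Free system)** Let $V$ be a Euclidean space, $\mathcal M$ a real Hilbert space, and $\mathcal D$ a vector space of linear maps $V\to\mathcal M$. A tuple $b\in V^k$ is *free* if the evaluation $\mathcal D\to\mathcal M^k$, $\delta\mapsto\delta b$, has a bounded linear right inverse. We call $\mathcal D$ a *free system* if it has a free triple. Its *brackets* are the operators
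$$[\delta,\eta]=\delta^*\eta-\eta^*\delta\in\mathfrak{so}(V),\qquad\delta,\eta\in\mathcal D.$$

Freeness of a tuple is an open condition, by the Neumann series. If $b$ is a free triple, then $\mathcal D$ is spanned by maps that annihilate two of $b_1,b_2,b_3$.

**Lemma 7 (Invariants of a free system)** Let $\mathcal D$ be a free system.

1. Let $F:V\to V$ be polynomial, with $\langle Xx,F(x)\rangle=0$ for all $x$ and all brackets $X$. For each free vector $x$ there is a symmetric operator $L_x$ with $\delta F(x)=L_x\delta x$ for all $\delta$. If $\ker\delta$ contains a free vector, then $F(\ker\delta)\subseteq\ker\delta$.
2. A vector annihilated by all brackets is annihilated by $\mathcal D$.
3. If a symmetric operator $\alpha$ commutes with all brackets, there is a symmetric $L$ with $\delta\alpha=L\delta$ for all $\delta$.
4. If $V'$ is invariant under all brackets, then $\mathcal D|_{V'}$ is a free system with values in a closed subspace of $\mathcal M$. Its brackets are the restrictions of those of $\mathcal D$.

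**Proof** (1) The hypothesis reads
$$\langle\eta x,\delta F(x)\rangle=\langle\delta x,\eta F(x)\rangle.\tag{3}$$
For free $x$, the vector $\eta x$ is arbitrary, so $\delta x=0$ implies $\delta F(x)=0$. This defines a bounded $L_x$, and (3) says that it is symmetric. If $\ker\delta$ contains a free vector, the polynomial $\delta F$ vanishes on a nonempty open subset of $\ker\delta$, hence on all of it.

(2) Apply (1) to a constant $F$ and to the maps annihilating two entries of a free triple.

(3) Apply (1) with $F=\alpha$. Let $b$ be a free triple and let $x$ be near $b_1$. Then
$$L_{x+b_2}(\delta x+\delta b_2)=L_x\delta x+L_{b_2}\delta b_2,$$
and $\delta x,\delta b_2$ can be prescribed independently. So $L_x=L_{b_2}$. Thus $\delta\alpha=L_{b_2}\delta$ on an open set, hence everywhere.

(4) Apply (3) with $\alpha=P_{V'}$. Then $L$ is an orthogonal projection, $\mathcal D|_{V'}$ takes values in $L\mathcal M$, and the triple $P_{V'}b$ is free. The new brackets are the compressions of the old ones to the invariant subspace $V'$. ∎

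The following result, proved in the appendix, is the reason for the number three.

**Proposition 8 (Orbits)** Let $\mathfrak k\subseteq\mathfrak{so}(V)$ be the Lie algebra generated by the brackets of any family of free systems on $V$, and let $K$ be the corresponding connected group. Then $V$ has a block structure $E\oplus\bigoplus_j\mathbb K_j^{n_j\times p_j}$ for which the $K$-orbits are exactly the level sets of $\Gamma$. Here $n_j>p_j$, and $\mathbb K_j=\mathbb R$ whenever $p_j=1$.

## 3 The Regularity Theorem

**Theorem 9 (Finite dimensional values force regularity)** Let $S$ be an inclusive subspace valued map satisfying one of the following conditions:

- **(a)** $\dim S(A)\le N$ whenever $\dim A\le3$;
- **(b)** $\dim S(A)<\infty$ whenever $\dim A\le6$.

Then $\mathcal H$ has a block structure, depending only on $S$, with the following property. Every lower semicontinuous $\Omega$ that is orthomonotone with respect to $S$ is orthomonotone with respect to the regular map $R$, and
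$$\Omega(f)=h(f_0,\ f_1^*f_1,\ \dots,\ f_s^*f_s),\tag{4}$$
where $h$ is nondecreasing in each matrix argument for the semidefinite order. In case (a), $\dim E+3d\le N$.

Conversely, every functional of the form (4) is orthomonotone with respect to $R$. Indeed, $g\perp R(f)$ implies $g_0=0$ and $f_j^*g_j=0$, so the Gram matrices add.

We first treat the case where $\dim V(\cdot)$ is bounded on triples, and then show that (b) implies such a bound.

### 3.1 The Bounded Case

Suppose that $N_0=\max_{a\in\mathcal H^3}\dim V(a)$ is finite, and put
$$O=\{a\in\mathcal H^3:\dim V(a)=N_0\}.$$
By Lemmas 3 and 4, $O$ is open and $P$ is locally Lipschitz from $O$ to the Hilbert–Schmidt operators.

We use the infinite dimensional Rademacher theorem. A locally Lipschitz map from an open subset of a separable Hilbert space to a Hilbert space is Gâteaux differentiable outside a Borel set that is null for every nondegenerate Gaussian measure (Benyamini and Lindenstrauss, 2000, Chapter 6). At a point $b\in O$ of differentiability, set
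$$\delta_w=P'(b)[w]\big|_{V(b)}:V(b)\to V(b)^\perp,\qquad\mathcal D_b=\{\delta_w:w\in\mathcal H^3\}.$$
Differentiating $P(b)b_i=b_i$ gives
$$\delta_wb_i=(I-P(b))w_i.\tag{5}$$
So $\mathcal D_b$ is a free system.

For $V\in\mathcal V$, let $G_V$ consist of the orthogonal maps $g$ of $V$ with $gP_V\in\Sigma$. This is a closed subsemigroup of a compact Lie group, and hence a compact Lie group.

**Lemma 10 (Small loops give symmetries)** The brackets of $\mathcal D_b$ belong to the Lie algebra of $G_{V(b)}$.

**Proof** Put $V=V(b)$. Take triples $w^0,\dots,w^n$ with $w^0=w^n=0$, and write $\delta_j=\delta_{w^j}$. For small $\varepsilon$, the space $V(b+\varepsilon w^j)$ is the graph of a map $B_j=\varepsilon\delta_j+o(\varepsilon)$ from $V$ to $V^\perp$. Its projection is $U_jU_j^*$, where $U_j=(I+B_j)(I+B_j^*B_j)^{-1/2}$.

On $V$, the product of these projections is $\prod_jU_j^*U_{j+1}=I+\varepsilon^2Z+o(\varepsilon^2)$, where
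$$2Z=\sum_j[\delta_j,\delta_{j+1}]-\sum_j(\delta_{j+1}-\delta_j)^*(\delta_{j+1}-\delta_j).$$
Taking the power $\lfloor t/\varepsilon^2\rfloor$ and letting $\varepsilon\to0$ shows that $e^{tZ}P_V\in\Sigma$ for $t\ge0$.

Now let the $\delta_j$ run through finer and finer subdivisions of the boundary of the triangle $0,\delta,\eta$. The first sum always equals $[\delta,\eta]$, and the second tends to zero. ∎

For $V=V(a)$ with $a\in O$, consider all systems $\mathcal D_b\tau$, where $b\in O$ is a point of differentiability and $\tau:V\to V(b)$ is an equivalence. Their brackets generate a connected group $K_V\subseteq G_V$. Proposition 8 gives a block structure on $V$, with data $E_V$ and $\mathcal A_V$.

These data are determined by $K_V$. The space $E_V$ is its fixed space. The groups $K_V$ and $\mathcal U$ have the same orbits, and so the same invariant quadratic forms. By Schur's lemma, the symmetric operators that commute with $K_V$ and vanish on $E_V$ are therefore the Hermitian elements of $\mathcal A_V$. They generate $\mathcal A_V$, because each block has $p_j\ge2$ or $\mathbb K_j=\mathbb R$. Together with Lemma 7, this gives three properties.

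- **(P1)** An equivalence $V\to V'$ between such spaces carries $(E_V,\mathcal A_V)$ to $(E_{V'},\mathcal A_{V'})$.
- **(P2)** Vectors of $V$ with equal Gram data lie in one $G_V$-orbit.
- **(P3)** For $\delta\in\mathcal D_b$, the space $\ker\delta$ contains $E_{V(b)}$ and is invariant under $\mathcal A_{V(b)}$.

**Lemma 11 (Vectors fixed by transport)** Let $\tau$ be the transport along a segment $[b,b']\subseteq O$. Then $\tau$ fixes $E_{V(b)}$ pointwise. If $b_i=b_i'$, it also fixes $\mathcal A_{V(b)}b_i$ pointwise.

**Proof** First suppose that almost every point $b(t)$ of the segment is a point of differentiability. Then $\dot\tau_tv=\delta_t\tau_tv$ almost everywhere, with $\delta_t\in\mathcal D_{b(t)}$. For $v\in E_{V(b)}$ this vanishes by (P1) and (P3). If $b_i=b'_i$, then $\tau_tb_i=b_i$, and $\delta_tb_i=0$ by (5). Hence $\tau_t\mathcal A_{V(b)}b_i=\mathcal A_{V(b(t))}b_i\subseteq\ker\delta_t$, as required.

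In general, Fubini's theorem with a Gaussian measure gives arbitrarily small $z$ for which $[b+z,b'+z]$ is a segment of the first kind. As $z\to0$, its transport tends to $\tau$ by (2). The transport along $[b,b+z]$ tends to $P(b)$ and carries the data at $b$ to those at $b+z$. Both assertions therefore pass to the limit. ∎

Fix $a\in O$ such that, in the block structure of $V(a)$, the $j$-th component of $a_1$ has rank $p_j$ for every $j$. This is possible by (1). Then $\alpha\mapsto\alpha a_1$ is injective on $\mathcal A_{V(a)}$. Let $O'$ be the connected component of $a$ in $\{b\in O:b_1=a_1\}$.

**Lemma 12 (A global algebra)** There is a block structure on $\mathcal H$ with $E=E_{V(a)}$ whose algebra $\mathcal A$ restricts isomorphically to $\mathcal A_{V(a)}$. For each $b\in O'$, some equivalence $V(a)\to V(b)$ fixes $E$ pointwise and commutes with $\mathcal A$.

**Proof** Join $a$ to $b$ by a polygonal path in $O'$, with transport $\tau$. By Lemma 11, $\tau$ fixes $E_{V(a)}$ and $\mathcal A_{V(a)}a_1$. For $\alpha\in\mathcal A_{V(a)}$, put $\alpha_b=\tau\alpha\tau^*$. This is the unique element of $\mathcal A_{V(b)}$ with $\alpha_ba_1=\alpha a_1$. So it depends only on $\alpha$ and the space $V(b)$.

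Let $B=\{a_1\}\times B_2\times B_3\subseteq O'$, where $B_2,B_3$ are open balls. For $b\in B$ and $i=2,3$, Lemma 11 shows that $\alpha_bb_i$ depends only on $b_i$. Call it $\Phi_i(b_i)$. Since $V(a_1,x+ty,y)=V(a_1,x,y)$, we have
$$\Phi_2(x+ty)=\Phi_2(x)+t\Phi_3(y)\qquad(x,\ x+ty\in B_2,\ \ y\in B_3).$$
Suppose $\sum_kc_ky_k=0$ with $y_k\in B_3$. Starting at the centre of $B_2$ and taking the steps $tc_ky_k$, with $t$ small, returns us to the centre. Hence $\sum_kc_k\Phi_3(y_k)=0$. So $\Phi_3$ extends to a linear operator $T_\alpha$ on $\mathcal H$, which is bounded because $\Phi_3$ is bounded.

Perturbing $b_3$ inside $V(b)$ and using (1) gives $T_\alpha|_{V(b)}=\alpha_b$ for all $b\in B$. A linear operator is determined by its values on an open set. Thus the operators obtained from overlapping sets $B$ agree, and one $T_\alpha$ serves all of $O'$.

The following identities hold for $(b_2,b_3)$ in an open set, where $1$ is the unit of $\mathcal A_{V(a)}$:
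$$T_\alpha T_\beta b_3=T_{\alpha\beta}b_3,\qquad\langle T_\alpha b_2,b_3\rangle=\langle b_2,T_{\alpha^*}b_3\rangle,\qquad T_1b_3=(I-P_E)b_3.$$
So $\alpha\mapsto T_\alpha$ is a faithful unital $*$-representation on $E^\perp$. Decomposing it by matrix units gives the block structure. ∎

**Proposition 13 (Global symmetry)** There is a block structure on $\mathcal H$ such that $\mathcal U\subseteq\Sigma$ and $P_{R(A)}\in\Sigma$ for every $A$. Moreover,
$$V(a)=E\oplus\bigoplus_jW_j^{p_j},\qquad \dim_{\mathbb K_j}W_j=3p_j<\dim_{\mathbb K_j}\mathcal H_j .$$
In particular, $N_0=\dim E+3d$.

**Proof** *Step 1: the spaces $V(b)$, $b\in O'$, approach any two vectors.* Given $f,f'$, put $x=(0,f,f')$ and solve
$$\dot b=(I-P(b))x,\qquad b(0)=a.$$
The solution stays in $O'$ and has constant norm. Differentiating $Pb=b$ gives $\dot Pb=\dot b$, so $b(t)=\tau_ta$, where $\tau_t$ is the transport along the solution.

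Suppose the maximal time of existence is finite. The speed is bounded, so $b(t)$ tends to some $b^\dagger$ at that time. Let $T$ be a corresponding weak cluster point of $\tau_t$. Then $T,T^*\in\Sigma$, $Ta=b^\dagger$ and $T^*b^\dagger=a$. By Lemma 3(3), $T^*P(b^\dagger)T$ fixes $V(a)$. Thus $\dim V(b^\dagger)\ge N_0$, so $b^\dagger\in O$ and the solution continues, a contradiction.

The solution therefore exists for all $t\ge0$. The function $\langle b,x\rangle$ is bounded and has derivative $\|(I-P(b))x\|^2$. Hence there are $b^n\in O'$ with $P(b^n)f\to f$ and $P(b^n)f'\to f'$.

*Step 2: invariance.* Use the block structure of Lemma 12, and suppose $\Gamma(f)=\Gamma(f')$. Let $\sigma_n:V(a)\to V(b^n)$ be the equivalences given by that lemma. Along a subsequence, $\sigma_n^*f\to v$ and $\sigma_n^*f'\to v'$ in $V(a)$.

Since $\Gamma(\sigma_n^*f)=\Gamma(P(b^n)f)\to\Gamma(f)$, and likewise for $f'$, we have $\Gamma(v)=\Gamma(v')$. By (P2), $v'=gv$ for some $g\in G_{V(a)}$. Then $\sigma_ng\sigma_n^*f\to f'$, and lower semicontinuity gives $\Omega(f')\le\Omega(f)$ for $\Omega\in\mathcal F$. By symmetry, each $\Omega\in\mathcal F$ is a function of $\Gamma$. So $\mathcal U\subseteq\Sigma$.

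*Step 3: projections and dimensions.* Write $V(a)=E\oplus\bigoplus_jW_j^{p_j}$, where $\dim W_j=n_j>p_j$. Absorb into $E$ every block with $W_j=\mathcal H_j$.

In each remaining block, a subspace of dimension at most $p_j$ is the intersection of the $n_j$-dimensional subspaces containing it. Thus $R(f)$ is an intersection of spaces $uV(a)$ with $u\in\mathcal U$, and so $R(f)\in\mathcal V$. If $f\in R(A)$ and $g\perp R(A)$, then $P_{R(f)}(f+g)=f$. This proves $P_{R(A)}\in\Sigma$.

It follows that $V(a)\subseteq R(\operatorname{span}a)$, so $n_j\le3p_j$. On the other hand, for generic $b\in O'$ the columns of the $j$-th components of $b_1,b_2,b_3$ span a space of dimension $\min(3p_j,\dim\mathcal H_j)$. By Lemma 12 this dimension is at most $n_j<\dim\mathcal H_j$. Hence $n_j=3p_j$. ∎

### 3.2 Removing the Bound

**Proposition 14 (Uniform boundedness)** If every six vectors lie in a member of $\mathcal V$, then $\dim V(\cdot)$ is bounded on $\mathcal H^3$.

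**Proof** Suppose not. Let $Y_n$ be the set of $x\in\mathcal H^3$ near which there is a continuous map $z_n$ into the unit sphere of $\mathcal H^3$ such that
$$x'\in V(z_n(x'))^3,\qquad\dim V(z_n(x'))\ge n .$$
This set is open. We claim that it is dense.

By Baire's theorem, the lower semicontinuous function $\dim V(\cdot)$ is bounded on some open part of each nonempty open subset of $\mathcal H^6$. Tuples at which it attains its maximum on that part are stable. So stable 6-tuples are dense. We can therefore find a stable $(x,y)$, with $x$ in a prescribed open set and $\dim V(y)\ge n$.

Put $W=V(x,y)$. Since $P_W\in\Sigma$, the semigroup of the restricted family $\mathcal F|_W$ consists of the operators $T$ on $W$ with $TP_W\in\Sigma$. Apply Proposition 13 inside $W$. It gives a group $\mathcal U$ and a triple $a$, which we scale to norm one, with $\dim V(a)\ge n$.

By (1), we may perturb $x$ inside $W^3$ so that its columns span $3p_j$ dimensions in each block. The group $\mathcal U$ acts transitively on the corresponding product of Grassmannians. So for $x''\in W^3$ near $x$, we can choose $u(x'')\in\mathcal U$ continuously, with $x''$ in $u(x'')V(a)$.

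Let $\tau_{x'}$ be the transport along the segment from $(x,y)$ to $(x',y)$. Then $z_n(x')=\tau_{x'}\,u(\tau_{x'}^*x')\,a$ has the required properties. This proves the claim.

Choose $x\in\bigcap_nY_n$. For small $\varepsilon_n>0$, the map $\phi_n(t)=z_n(x+\varepsilon_nt)$ sends the closed unit ball of $\mathcal H^3$ continuously into itself. Choose the $\varepsilon_n$ successively so that the image of $\phi_j\circ\dots\circ\phi_n$ has diameter at most $1/n$ for every $j\le n$.

For fixed $j$, the closures of these images decrease to a point $t_j$, and continuity gives $t_j=\phi_j(t_{j+1})$. Thus $V(x,t_j)$ contains $x+\varepsilon_jt_{j+1}$, and hence contains $t_{j+1}$. It follows that $V(x,t_1)\supseteq V(t_n)$ for every $n$. This is impossible, since $\dim V(t_n)\ge n$. ∎

**Proof of Theorem 9** Let $\mathcal F$ consist of all lower semicontinuous functionals that are orthomonotone with respect to $S$. Every finite dimensional $S(A)$ belongs to $\mathcal V$. In case (a) we have $N_0\le N$, and in case (b) Proposition 14 gives $N_0<\infty$.

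Proposition 13 now gives orthomonotonicity with respect to $R$, the dimension bound, and the form $\Omega=h\circ\Gamma$. Since $\dim\mathcal H_j\ge2p_j$, for every $f$ there is a vector $g\perp R(f)$ with arbitrarily prescribed Gram matrices. So $h$ is nondecreasing. ∎

**Corollary 15 (Representer theorem of linear size)** Let $S$ and $\Omega$ be as in Theorem 9. Let $L_i:\mathcal H\to\mathcal Z_i$ be bounded operators into Hilbert spaces, and let $C$ be any loss. If
$$J(f)=C(L_1f,\dots,L_mf)+\Omega(f)$$
has a minimizer, then it has one in $R(A)$, where $A=\overline{\sum_iL_i^*\mathcal Z_i}$. In case (a), for $m\ge3$ scalar measurements,
$$\dim R(A)\le\dim E+md\le mN/3 .$$

**Proof** Projecting onto $R(A)\supseteq A$ preserves every $L_if$ and does not increase $\Omega$. ∎

**Remark 16 (Relation to earlier work)** For $S(A)=A$ and $\dim\mathcal H>3$, the bound forces $E=0$ and $d=1$. This is the characterization of Dinuzzo and Schölkopf (2012). One real block with $E=0$ gives the matrix regularizers of Argyriou et al. (2009). Theorem 9 derives the block structure without being given it.

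Orthomonotonicity cannot be omitted. The tensor kernel expansions of Salzo et al. (2018) for $\ell_{4/3}$ regularization have finite but cubic size. It is, however, automatic for finite dimensional representer theorems whose map is inclusive and idempotent. Indeed, the interpolation problem with measurement space $S(A)$ has exactly one feasible point in $S(S(A))$.

The spaces $V(a)$ resemble the generalized sections of Gorodski et al. (2004). Level sets of Gram data occur in the classification by Mendes and Radeschi (2016) of foliations defined by quadratic polynomials. Those works start from a group action or a foliation, whereas here the group has to be constructed.

## 4 Application Examples

### 4.1 Permutation Invariant Regularizers

Diwale and Jones (2018) obtain a finite expansion for $\ell_1$ regularization on $\ell_2$ when the measurements are coordinates. For general measurements, every nonradial permutation invariant penalty is excluded.

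**Corollary 17** Let $\Omega$ be lower semicontinuous and permutation invariant on $\ell_2$. If $\Omega$ is orthomonotone with respect to an inclusive map satisfying (a) or (b), then it is a nondecreasing function of $\|f\|_2$.

**Proof** Take the block structure of Theorem 9. Choose a sequence of coordinates along which $\langle\alpha e_k,e_k\rangle$ converges for every $\alpha\in\mathcal A$. Let the permutation $\pi_n$ send $1,\dots,n$ to members of this sequence, chosen successively far enough out. Then $P_E\pi_n\to0$ strongly, and each $\pi_n^*\alpha\pi_n$ tends weakly to a scalar.

Hence $\lim_n\Gamma(\pi_nf)$ depends only on $\|f\|$. If $\|f\|=\|f'\|$, polar decomposition gives $u_n\in\mathcal U$ with $u_n\pi_nf-\pi_nf'\to0$. Thus $\pi_n^*u_n\pi_nf\to f'$, and $\Omega(f')\le\Omega(f)$. So $\Omega$ is radial. Adding vectors orthogonal to $R(f)$ shows that it is nondecreasing. ∎

### 4.2 Two Measurements Do Not Give the Bound

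Let $\mathcal H$ be the 15-dimensional space of Hermitian $3\times3$ quaternionic matrices, and let $\Omega(f)=\operatorname{tr}e^f$. This function is convex, with gradient $e^f$. Hence $\Omega\circ P_V\le\Omega$ if and only if $e^f\in V$ for all $f\in V$. That holds exactly when $V$ is a unital Jordan subalgebra. Let $S(A)$ be the one generated by $A$.

Given two matrices, diagonalize the first. Conjugation by a diagonal unitary matrix then makes two of the three upper off-diagonal entries of the second real. The remaining entry lies in a copy of $\mathbb C$. So $\dim S(A)\le9$ whenever $\dim A\le2$.

On the other hand, $\operatorname{diag}(1,2,3)$ and two matrices with upper off-diagonal entries $(1,1,\mathbf i)$ and $(1,1,\mathbf j)$ generate all 15 dimensions. A block structure with $\dim E+2d\le9$ would give $\dim E+3d\le13$. So the bound of Theorem 9 fails with two in place of three.

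### 4.3 One Measurement Does Not Give Regularity

We use an infinite version of the Clifford quartic of Ferus et al. (1981). On the real fermionic Fock space there are symmetric operators $Q_c$, linear in $c\in\ell_2$, with $Q_cQ_{c'}+Q_{c'}Q_c=2\langle c,c'\rangle I$. Let $\mathcal H$ be a countably infinite orthogonal sum of copies of this space. Define $u(f)\in\ell_2$ by $\langle u(f),c\rangle=\langle Q_cf,f\rangle$, and put
$$\Omega(f)=\|f\|^2+\|u(f)\|=\max_{\|c\|=1}\langle(I+Q_c)f,f\rangle .$$
This is the square of an equivalent norm. Set $S(f)=\operatorname{span}\{f,Q_{u(f)}f\}$, and $S(A)=\mathcal H$ when $\dim A\ge2$.

Suppose $u(f)\ne0$, and let $c=u(f)/\|u(f)\|$. The anticommutation relations give $u(v)\in\mathbb Rc$ for all $v\in S(f)$, and $S(f)$ reduces $Q_c$. So for $g\perp S(f)$,
$$\Omega(v)=\max_\pm\langle(I\pm Q_c)v,v\rangle\le\Omega(v+g).$$
If $u(f)=0$, then $\Omega(v)=\|v\|^2\le\Omega(v+g)$. Thus $\Omega$ is orthomonotone, and one measurement needs only two dimensions.

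Now let $V$ be any closed subspace with $\Omega\circ P_V\le\Omega$. Differentiating $\Omega$ shows that $V$ is closed under $q(f)=Q_{u(f)}f$. Choose unit vectors $x_1,\dots,x_m$ in the first copy with $Q_{e_i}x_i=x_i$, so that $u(x_i)=e_i$. Choose unit vectors $z_1,\dots,z_m$ in $m$ other copies.

If $V$ contains these $2m$ vectors, it contains the $m^2$ orthonormal vectors $q'(x_i)z_j=Q_{e_i}z_j$. So no linear bound holds, and $\Omega$ is not of the form (4).

## 5 Conclusion

Among lower semicontinuous regularizers, orthomonotonicity for some inclusive map with finite dimensional values singles out the monotone functions of Gram data. All of them already have an $r$-regular representer theorem. Maps that are not regular can therefore add new regularizers only through special measurements or infinite dimensional values.

Three is the least number of measurements that gives the linear bound. We have not determined whether a bound for two measurements still implies the form (4), or whether six can be lowered in condition (b).

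## Appendix A. Proof of Proposition 8

Let $\mathfrak k$ and $K$ be as in Proposition 8. We begin with three lemmas.

**Lemma 18 (Trivial stabilizer)** Suppose that $\mathfrak k\ne0$ and that generic pairs of vectors have zero stabilizer in $\mathfrak k$. Then there is a $K$-invariant subspace $W$ with $\dim W\ge3$ and $\mathfrak{so}(W)\subseteq\mathfrak k$.

**Proof** Choose a system in the family with $\mathcal M\ne0$, and a free triple $b$ with $(b_1,b_2)$ generic. Use the right inverse to define $\delta_w$ with $\delta_wb=(0,0,w)$, and put $T_vw=\delta_wv$.

The bracket $[\delta_w,\delta_{w'}]$ annihilates $b_1$ and $b_2$, so it is zero. This means $T_u^*T_v=T_v^*T_u$ for all $u,v$. As $T_{b_3}=I$, the $T_v$ are symmetric and commute. The spectral theorem gives unit vectors $w_n$ and a vector $\nu\in V$ with
$$T_vw_n-\langle\nu,v\rangle w_n\to0\qquad(v\in V).$$

Choose a bounded sequence $\eta_n$ with $\eta_nb=(w_n,0,0)$. Along a subsequence $\eta_n^*w_n\to\mu_1$, and $[\delta_{w_n},\eta_n]$ tends to the rank two operator $\nu\wedge\mu_1$. Using $(0,w_n,0)$ we similarly obtain $\nu\wedge\mu_2\in\mathfrak k$. The vectors $\mu_1,\mu_2,\nu$ are dual to $b_1,b_2,b_3$, so they are independent. These two operators therefore generate $\mathfrak{so}$ of their span.

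Take a maximal $W$ containing this span with $\mathfrak{so}(W)\subseteq\mathfrak k$. As an $\mathfrak{so}(W)$-module, $\mathfrak{so}(V)/\mathfrak{so}(W)$ is the sum of $W\otimes W^\perp$ and the trivial module $\mathfrak{so}(W^\perp)$. The module $W$ is absolutely irreducible. Hence
$$\mathfrak k=\mathfrak{so}(W)\oplus(W\wedge U)\oplus\mathfrak k',\qquad U\subseteq W^\perp,\quad\mathfrak k'\subseteq\mathfrak{so}(W^\perp).$$
Maximality forces $U=0$, so $W$ is invariant. ∎

**Lemma 19 (Matrix blocks)** Let $\mathcal D$ be a free system on $\mathbb K^{n\times p}$, with $p\ge2$ and $n\ge2p-1$. Suppose that every bracket has the form $x\mapsto X_1x+xX_2$ with $X_1,X_2$ skew-Hermitian. Then $X_2$ is always central, so the group generated by the brackets preserves $x^*x$.

**Proof** Lemma 7(1) applies to $F(x)=xx^*x$, the gradient of $\frac14\operatorname{tr}\big((x^*x)^2\big)$. We claim that for a generic pair $(b_1,b_2)$, the smallest real subspace $U$ that contains the pair and is closed under $F$ is $b_1M_p(\mathbb K)+b_2M_p(\mathbb K)$.

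This sum is closed under $F$, and its dimension is at most that of $\mathbb K^{q\times p}$, where $q=\min(n,2p)$. A lower bound on $\dim U$ is a Zariski open condition. So it suffices to find one pair with $U=\mathbb K^{q\times p}$.

Let $\lambda,\mu$ be imaginary elements, possibly zero, that generate $\mathbb K$ as a unital real algebra. With matrix units $e_{ij}$, take
$$b_1=\sum_{i\le p}i\,e_{ii},\qquad b_2=\sum_{i<p}(e_{i,i+1}+e_{i+1,i})+\lambda(e_{12}+e_{21})+\mu e_{11}+\sum_{2p-q<i\le p}e_{q-p+i,\,i}.$$
Iterating $F$ on $b_1$ shows that every $e_{ii}$ lies in $U$. So $U$ is invariant under $F'(x)$ for $x=\sum s_ie_{ii}$ with real $s_i$. The joint eigenspaces of these operators are:

- the lines $\mathbb Re_{ii}$, with eigenvalue $3s_i^2$;
- the Hermitian and skew-Hermitian parts in positions $(i,j),(j,i)$, with eigenvalues $s_i^2+s_j^2\pm s_is_j$;
- the imaginary part of entry $(i,i)$ together with column $i$ below row $p$, with eigenvalue $s_i^2$.

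Thus $U$ contains the corresponding components of $b_2$. One of them is $e_{qp}$. The others lie in the subspace $U_0\subseteq U$ of matrices whose $q$-th row is zero.

If $x^*y=0$, then $F'(x)y=yx^*x$. Hence the elements of $U$ supported in row $q$ are stable under right multiplication by $x^*x'+x'^*x$, for $x,x'\in U_0$. These matrices include
$$e_{ii},\qquad e_{i,i+1}+e_{i+1,i},\qquad\lambda e_{12}+\bar\lambda e_{21},\qquad\bar\mu e_{12}+\mu e_{21},$$
which generate $M_p(\mathbb K)$. So $U$ contains all of row $q$. In turn, $U_0$ is stable under right multiplication by $y^*y$ for every $y$ in that row. Therefore $U$ is a right $M_p(\mathbb K)$-module. The columns of $b_1,b_2$ span $\mathbb K^q$, which proves the claim.

Now choose a free triple $b$ whose pairs are generic and whose entries have rank $p$. The span of the brackets is generated by those $X=[\delta,\eta]$ for which each of $\delta,\eta$ annihilates two entries of $b$. Both then annihilate some $b_l$. By the claim and Lemma 7(1), both annihilate $b_lM_p(\mathbb K)$. For every $\alpha\in M_p(\mathbb K)$ we get
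$$0=X(b_l\alpha)-(Xb_l)\alpha=b_l(\alpha X_2-X_2\alpha).$$
So $X_2$ is central. ∎

**Lemma 20 (Two Jordan algebras)** Let $\mathcal J$ be the Jordan algebra of Hermitian $3\times3$ matrices over the quaternions or the octonions. A free system on its traceless part whose brackets are derivations has $\mathcal M=0$.

**Proof** Extend each $\delta$ by $\delta1=0$. Lemma 7(1) applies to $F(x)=x^2$.

Choose a generic free triple $b$. After an automorphism, $b_1$ is diagonal with distinct entries, and the upper off-diagonal entries of $b_2$ are two nonzero real numbers and a nonreal one. For the octonions this uses transitivity of $\mathrm{Spin}(8)$ on $S^7\times S^7$. Then $1,b_1,b_2$ generate the algebra $\mathcal J_{\mathbb C}$ of Hermitian matrices over a copy of $\mathbb C$. Every element of $\mathcal D_0=\{\delta:\delta b_1=\delta b_2=0\}$ vanishes on $\mathcal J_{\mathbb C}$.

The orthogonal complement $Y$ of $\mathcal J_{\mathbb C}$ consists of the skew-symmetric matrices with entries in $\mathbb C^\perp$. Thus
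$$Y=\Lambda^2\mathbb C^3\otimes_{\mathbb C}\mathbb C^\perp\cong\mathbb C^{3\times k},\qquad k=1\text{ or }3.$$
For $x\in\mathcal J_{\mathbb C}$, the map $y\mapsto2x\circ y$ acts on the first factor as $A\mapsto xA+Ax^T$. For traceless $x$, this is $y\mapsto-x^Ty$ on $\mathbb C^{3\times k}$.

Differentiate (3) in the direction $y\in Y$, at a free traceless $x\in\mathcal J_{\mathbb C}$. For $\delta\in\mathcal D_0$ this gives $2\delta(x\circ y)=L_x\delta y$. Such $x$ span the traceless Hermitian matrices, which generate $M_3(\mathbb C)$ as a real algebra. Let $y_3$ be the component of $b_3$ in $Y$. Since $\mathcal D_0y_3=\mathcal M$, we obtain a unital representation $\pi$ of $M_3(\mathbb C)$ on $\mathcal M$ with
$$\delta(uy)=\pi(u)\delta y\qquad(\delta\in\mathcal D_0,\ y\in Y).$$

If $uy_3=0$ for some $u\ne0$, then $\pi(u)=0$, and simplicity of $M_3(\mathbb C)$ gives $\mathcal M=0$. Otherwise $k=3$ and $Y=M_3(\mathbb C)y_3$.

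In that case, given $\delta\in\mathcal D_0$, choose $\eta\in\mathcal D_0$ with $\eta y_3=\pi(i)\delta y_3$. Then $\eta=\delta\circ i$ on $Y$. So $X=[\delta,\eta]$ satisfies
$$\operatorname{tr}_{\mathbb R}(iX|_Y)=-2\operatorname{tr}(\delta^*\delta).$$
But $X$ is a derivation vanishing on $\mathcal J_{\mathbb C}$. These derivations form $\mathfrak{su}(3)\subset\mathfrak g_2$, acting on $\mathbb C^\perp$, so the left side is zero. Hence $\mathcal D_0=0$ and $\mathcal M=0$. ∎

We now state the classification that we use. The *index* of a real module $V$ of a compact simple Lie algebra is the number $\ell$ with $\operatorname{tr}_VX^2=\ell\operatorname{tr}(\operatorname{ad}X)^2$. It is additive over direct sums. The table lists all nontrivial irreducible real modules with $\ell\le\frac12$. It is obtained from the table of Andreev et al. (1967) by doubling the index of each complex module that has no real form. Numerals denote real dimensions.

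| Algebra | Module | Index |
|---|---|---|
| $\mathfrak{so}(n),\ \mathfrak{su}(n),\ \mathfrak{sp}(n)$ | standard: $\mathbb R^n,\ \mathbb C^n,\ \mathbb H^n$ | $\frac1{n-2},\ \frac1n,\ \frac1{n+1}$ |
| $\mathfrak{so}(7),\ \mathfrak{so}(9),\ \mathfrak{so}(10)$ | spin: $8,\ 16,\ 32$ | $\frac15,\ \frac27,\ \frac12$ |
| $\mathfrak{so}(8)$ | half-spin: $8',\ 8''$ | $\frac16$ |
| $\mathfrak g_2,\ \mathfrak e_6$ | $7,\ 54$ | $\frac14,\ \frac12$ |
| $\mathfrak{sp}(3),\ \mathfrak f_4$ | traceless part of $\mathcal J$: $14,\ 26$ | $\frac12,\ \frac13$ |

The stabilizers of single vectors used below are classical. See Harvey (1990) and, for the modules $32$ and $54$, the symmetric spaces EIII and EVII in Helgason (1978, Chapter X).

**Proof of Proposition 8** We use induction on $\dim V$. If $\mathfrak k=0$, take $E=V$.

Otherwise it suffices to find a nonzero $K$-invariant subspace $V'$, with a block structure of the required kind, that has two properties:

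- $K$ preserves its Gram data;
- a subgroup of $K$ acting trivially on $V'^\perp$ is transitive on each level set.

Indeed, Lemma 7(4) then lets us apply the induction hypothesis to $V'^\perp$, and each $K$-orbit is the product of a level set in $V'$ and an orbit in $V'^\perp$.

If generic pairs have zero stabilizer, Lemma 18 provides $V'$. So let $c\in V^2$ be generic, and let $0\ne X\in\mathfrak k$ annihilate $c$. We use the index argument of Andreev et al. (1967).

Stabilizers have constant dimension near $c$. So for each $u\in V^2$ there is a smooth curve $X(t)\in\mathfrak k$ with $X(0)=X$ and $X(t)(c+tu)=0$. Differentiating gives $Xu\in\mathfrak kc$. Thus $X$ acts as zero on $V^2/\mathfrak kc$, and as $\operatorname{ad}X$ on $\mathfrak kc\cong\mathfrak k/\mathfrak k_c$. Therefore
$$-2\operatorname{tr}_VX^2\le-\operatorname{tr}_{\mathfrak k}(\operatorname{ad}X)^2 .$$
The centre and the simple ideals of $\mathfrak k$ are mutually orthogonal for both trace forms. Hence $X$ has a nonzero component in a simple ideal $\mathfrak s$ whose index on $V$ is at most $\frac12$.

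Put $V'=\operatorname{span}\mathfrak sV$. This subspace is $K$-invariant, and $\mathfrak s$ annihilates its complement. Also $\mathfrak k|_{V'}\subseteq\mathfrak s\oplus\mathfrak z$, where $\mathfrak z$ is the centralizer of $\mathfrak s$ in $\mathfrak{so}(V')$. Up to triality, the table leaves four cases.

*Case 1: one standard module, or $(\mathfrak g_2,7)$, $(\mathfrak{so}(7),8)$, $(\mathfrak{so}(9),16)$, $(\mathfrak{so}(8),8+8')$.* Each irreducible summand is $K$-invariant. The group of $\mathfrak s$ is transitive on the unit sphere, or in the last instance on the product of the two spheres. Take each summand as a real block with $p=1$.

*Case 2: $p\ge2$ copies of a standard module.* Then $V'=\mathbb K^{n\times p}$, and the index bound gives $n\ge2p-1>p$. So the group of $\mathfrak s$ is transitive on the level sets of $x^*x$. The algebra $\mathfrak z$ acts by right multiplication. By Lemmas 7(4) and 19, $K$ preserves $x^*x$.

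*Case 3: $(\mathfrak{sp}(3),14)$ or $(\mathfrak f_4,26)$.* Here $\mathfrak z=0$. By Lemmas 7(4) and 20, all brackets vanish on $V'$. This is a contradiction.

*Case 4: the remaining modules, listed below.* For each we show that a generic pair has zero stabilizer in $\mathfrak s\oplus\mathfrak z$, which contradicts $X|_{V'}\ne0$.

When a real summand occurs twice, $\mathfrak z=\mathfrak{so}(2)$. The $\mathfrak z$-component of a stabilizing element then commutes with a generic $2\times2$ Gram matrix, so it vanishes. We also use the chain $\mathfrak{so}(7)\supset\mathfrak g_2\supset\mathfrak{su}(3)\supset\mathfrak{su}(2)\supset0$. It shows that four generic spinors have zero stabilizer in $\mathfrak{so}(7)$, and that three generic vectors of $7$ have zero stabilizer in $\mathfrak g_2$.

- $(\mathfrak g_2,7+7)$ and $(\mathfrak{so}(7),8+8)$. A pair supplies four vectors or four spinors.
- $(\mathfrak{so}(7),7+8)$. One spinor reduces the algebra to $\mathfrak g_2$, under which $8=1+7$. Three vectors of $7$ remain.
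- $(\mathfrak{so}(8),8+8+8')$ and $(\mathfrak{so}(8),8+8'+8'')$. One vector of $8'$ reduces the algebra to $\mathfrak{so}(7)$. The other summands supply four spinors.
- $(\mathfrak{so}(9),9+16)$. The two vectors of $9$ reduce the algebra to $\mathfrak{so}(7)$, under which $16=8+8$. Four spinors remain.
- $(\mathfrak e_6,54)$. The first vector reduces $\mathfrak e_6\oplus\mathbb R$ to $\mathfrak{so}(8)$. The nontrivial part of the module becomes two copies of $8+8'+8''$, which was treated above.
- $(\mathfrak{su}(4),\mathbb R^6+\mathbb C^4)$ and $(\mathfrak{so}(10),32)$. In the latter, the first vector reduces $\mathfrak{so}(10)\oplus\mathbb R$ to $\mathfrak{su}(4)\oplus\mathbb R$. In both we must consider a generic vector in two copies of $\mathbb R^6+\mathbb C^4$, with the centre acting by a scalar on each $\mathbb C^4$. The vectors in $\mathbb R^6$ force the $\mathfrak{su}(4)$-component $Z$ into $\mathfrak{su}(2)\oplus\mathfrak{su}(2)$, acting on $\mathbb C^2\oplus\mathbb C^2$. The two vectors in $\mathbb C^4$ must be eigenvectors of $Z$. Their projections to each $\mathbb C^2$ are independent and not orthogonal, so $Z=0$. The scalars then vanish as well.

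Only Cases 1 and 2 occur, and each provides the required subspace. ∎
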